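# Instrumental Variables based DREM with Pivoting: Necessary and Sufficient Excitation for Online Identification of Perturbed Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrumental variables (IV) based Dynamic Regressor Extension and Mixing (DREM) estimator of Glushchenko and Lastochkin identifies a perturbed linear system exactly under two conditions. The integral of the instrument times the perturbation must be bounded, and a certain determinant must not be square integrable. The second condition is only sufficient, and it was left open which inputs meet it. This study replaces their extension scheme by a finite-dimensional one that performs Gaussian elimination in continuous time. For bounded signals, the same instrument and the same assumption on the perturbation, the estimates converge whenever the integrated instrument–regressor matrix is unbounded along every nonzero direction. This condition is shown to be necessary for any estimator of the regression. The convergence rate is minimax optimal up to a factor that depends only, though exponentially, on the number of parameters. For coprime plants of known order in a stable open or closed loop, with the perturbation assumption imposed on an enlarged instrument, the necessary and sufficient condition is expressed through the external input alone. In particular, for plants of order $n$, an input of $n$ sinusoids that decay as $t^{-\sigma}$ suffices if and only if $\sigma\le 1/2$, while the earlier law stalls for $\sigma>1/(8n)$.

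## I. Introduction

An indirect adaptive controller is only as accurate as the estimator that supplies its model. Gradient and least-squares laws recover the parameters of an unperturbed linear regression when the regressor is persistently exciting (PE) [2]. The DREM procedure [3] relaxes this requirement, and without perturbations excitation on one finite interval is enough [4]. A disturbance that acts on a dynamical plant enters both the regressor and the regression error, so all these laws are in general biased.

The classical remedy is an instrumental variable [5]. Glushchenko and Lastochkin [1] combined it with DREM and obtained an online continuous-time law. Their main theorem states that the parametric error tends to zero if the instrument is independent of the perturbation and a scalar regressor, denoted here by $\Delta_0$, is not in $L_2$. Two problems remain.

**MP1.** The condition $\Delta_0\notin L_2$ is only sufficient. Since $\Delta_0$ is a determinant, a slight decay of the excitation in each direction is enough to violate it.

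**MP2.** The signal $\Delta_0$ depends on the unknown plant and on an instrumental model chosen by the user. Question Q of [1] asks which inputs and disturbances meet the convergence conditions.

To the best of my knowledge, related and later work has not removed these problems. The application to robots in [6] retains the same conditions. The law in [7] imposes an averaging condition on the perturbation obtained after mixing. The laws in [8], [9] need no instrument, but they assume PE and converge to an adjustable neighborhood of the parameters. In the stationary IV theory, nonsingularity of the instrument–regressor matrix is typically guaranteed only generically [5], [10]. Vanishing excitation is well known in stochastic identification [11], [12], where the hypotheses are probabilistic.

This study proposes a law with the following properties for bounded signals and constant parameters.

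**P1)** Under the independence assumption of [1], it converges under an excitation condition that is strictly weaker than $\Delta_0\notin L_2$ and is necessary for every estimator of the regression (Theorems 1 and 2).

**P2)** Under this condition, its rate is minimax optimal up to a dimension-dependent factor, and is exponential if the perturbation is zero. No bound on the perturbation has to be known. The instrument–perturbation integral may even grow, provided it grows more slowly than the excitation.

**P3)** For coprime plants in a stable open or closed loop, and perturbations that are independent of an enlarged instrument, the necessary and sufficient condition involves only the external input (Theorem 3).

The design draws on several known ideas. Bounds on instrument–noise correlations were used for set-membership identification in [13], and the two-point lower bound is standard in that field [14]. Prefiltered, overdetermined and reference-based instruments come from the extended IV method [5], [15]. The elimination scheme is inspired by the recursive bounding box of [16] and by Chan's streaming algorithm for width [17], in which errors are summable because a pivot grows geometrically. The contribution here is a differential equation that uses this mechanism as a DREM extension, together with the resulting exact conditions. Theorem 3 is a counterpart, for non-stationary inputs and perturbed plants, of the sufficient richness theorem [18].

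Section II states the problem, Section III reviews the existing IV laws, and Section IV presents the main result. Section V gives two examples. The propositions are proved in the Appendix.

**Notation and Definitions.** Signals are piecewise continuous on $[0,\infty)$, and $s=d/dt$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|x\|_t=\sup_{0\le\tau\le t}|x(\tau)|$. A *stable filter* is a proper rational function with a Hurwitz denominator and zero initial state. Polynomials are identified with their coefficient vectors, and $\lambda_k(s)=[s^k\ \cdots\ s\ \ 1]^\top$.

**Definition 1** (following [1]). Signals $a$ and $b$ are *independent* if $\sup_t\left|\int_0^t ab\,d\tau\right|<\infty$.

**Definition 2.** The *excitation level* of a continuous matrix signal $X$ is the nondecreasing function $t\mapsto\min_{|v|=1}\|Xv\|_t$.

The level tends to infinity if and only if $X(t)v$ is unbounded for every $v\ne0$. Indeed, if the level never exceeds $\kappa$, the nested nonempty compact sets $\{v:|v|=1,\ \|Xv\|_t\le\kappa\}$ have a common point. The converse is immediate.

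## II. Problem Statement

Consider the plant

$$R(s)y=Z(s)[u+f],\tag{1}$$

$$R(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0,\qquad Z(s)=b_{n-1}s^{n-1}+\dots+b_0 .$$

The scalar signals $u$ and $y$ are measured, and $n$ is known. The disturbance $f$, the initial state and the constant vector $\theta=[a_{n-1}\ \cdots\ a_0\ \ b_{n-1}\ \cdots\ b_0]^\top\in\mathbb R^q$, $q=2n$, are unknown.

**Assumption 1.** $u,y,f\in L_\infty$.

For a monic Hurwitz polynomial $\Lambda$ of degree $n$, the usual parametrization [2] is

$$z=\varphi^\top\theta+w,\qquad z=\frac{s^n}{\Lambda}y,\qquad \varphi=\Big[-\frac{\lambda_{n-1}^\top}{\Lambda}y\quad \frac{\lambda_{n-1}^\top}{\Lambda}u\Big]^\top .\tag{2}$$

Here $w=\frac R\Lambda y-\frac Z\Lambda u$ equals $\frac Z\Lambda f$ up to an exponentially decaying term.

**Goal:** to construct a finite-dimensional online law for which

$$\lim_{t\to\infty}\tilde\theta(t)=0,\qquad\tilde\theta=\hat\theta-\theta,\tag{3}$$

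under the weakest possible excitation.

**Remark 1.** Proposition 1 and Subsections IV-B to IV-D use only the boundedness of $\varphi$ and $w$. They apply to any such regression, of any dimension $q$.

## III. The overview of IV based P-LS and DREM

Let $\zeta$ be a bounded measurable vector signal (the instrument), and let $L_i(s)$ be finitely many stable filters. Stacking over $i$, define

$$M(t)=\int_0^t\operatorname{col}\{\zeta\,(L_i\varphi)^\top\}d\tau,\quad N(t)=\int_0^t\operatorname{col}\{\zeta\,L_iz\}d\tau,\quad E(t)=\int_0^t\operatorname{col}\{\zeta\,L_iw\}d\tau.\tag{4}$$

Then $N=M\theta+E$, where $M\in\mathbb R^{m\times q}$ and $N\in\mathbb R^m$ are available online. Throughout the paper,

$$\mu(t)=\min_{|v|=1}\|Mv\|_t,\qquad c(t)=\|E\|_t,\qquad B=\sup_t\|\dot M(t)\|<\infty .$$

The independence assumption is

$$\sup_{t\ge0}c(t)<\infty .\tag{5}$$

In [1], and in the rest of this section, $\zeta\in\mathbb R^q$ and the only filter is $L=1$. The pure least-squares (P-LS) law with an instrument has the error $\tilde\theta=(\Gamma_0^{-1}+M)^{-1}(\Gamma_0^{-1}\tilde\theta(0)+E)$, where $\Gamma_0$ is the initial gain. Under (5), it converges if this inverse always exists and $\sigma_{\min}(M(t))\to\infty$.

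The DREM law of [1] averages over a sliding window:

$$[\Phi_0\ \ Y_0](t)=\frac1{F(t)}\int_0^t\dot F(\tau)\Big([M\ \ N](\tau)-[M\ \ N](\tau-T)\Big)d\tau .\tag{6}$$

Here $F(t)=F_0+t^\beta$, $F_0,T>0$, $\beta\ge1$, and $M,N$ are zero at negative times. The pair $(\Phi,Y)=(\Phi_0,Y_0)$ is passed to the mixing step and the gradient law

$$\Delta=\det\Phi,\qquad\mathcal Y=\operatorname{adj}\{\Phi\}Y,\tag{7}$$

$$\dot{\hat\theta}=-\gamma\Delta(\Delta\hat\theta-\mathcal Y),\qquad\gamma>0.\tag{8}$$

Write $\Delta_0=\det\Phi_0$. Under (5), Theorem 1 of [1] gives (3) if $|\Delta_0|$ is eventually bounded away from zero, and Theorem 2 of [1] gives (3) if $\Delta_0\notin L_2$.

**Proposition 1.** *For $t\ge T$,*

$$\sigma_{\min}(M(t))\le\mu(t),\qquad|\Delta_0(t)|\le2\beta T(TB)^{q-1}\frac{\mu(t)}t .\tag{9}$$

Three conclusions follow.

**C1)** Each of the conditions $\sigma_{\min}(M)\to\infty$ and $\Delta_0\notin L_2$ implies $\mu\to\infty$.

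**C2)** If $|\Delta_0|$ is eventually bounded away from zero, then $\mu$ grows linearly.

**C3)** By the triangle inequality, any minimizer of $\|N-M\vartheta\|_t$ over $\vartheta$ lies within $2c(t)/\mu(t)$ of $\theta$. This standard minimax fit, however, uses the whole past record.

The task is therefore to reach an error of order $c/\mu$ with a fixed number of states. Different directions may be excited at different times and on very different scales, so the current value of $M$ is not enough.

## IV. Main Result

Subsection A constructs an instrument whose excitation can be read off the input. Subsection B introduces the extension scheme, which works with this instrument or any other, including those of [1]. Subsections C and D prove sufficiency and necessity of $\mu\to\infty$. Subsection E characterizes the inputs that allow identification.

### A. Generation of instrumental variable without an instrumental model

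Let the input satisfy

$$\frac{Q(s)}{\Lambda_c(s)}u=\frac{P(s)}{\Lambda_c(s)}y+r .\tag{10}$$

Here $r$ is a known bounded external signal, $Q$ and $\Lambda_c$ are monic of degree $d$, $\Lambda_c$ is Hurwitz, and $\deg P\le d$. The open loop is the case $P=0$, $Q=\Lambda_c=1$, $u=r$. A feedback law $u=\frac PQy+\frac{P_r}{Q_r}r_0$, as in [1], corresponds to $r=\frac{QP_r}{\Lambda_cQ_r}r_0$.

**Assumption 2.** $R$ and $Z$ are coprime, and $\chi=QR-PZ$ is Hurwitz.

With $D=\Lambda\Lambda_c$, choose in (4)

$$\zeta=\frac{\lambda_{2n}(s)}{\Lambda^2(s)}r,\qquad L_i(s)=\frac{s^i}{D(s)},\quad i=0,\dots,n+d.\tag{11}$$

The following quantities depend only on $r$ and $\Lambda$:

$$C(t)=\int_0^t\zeta\,\Big(\frac{\lambda_{2n-1}}{\Lambda^2}r\Big)^{\!\top}d\tau,\qquad\nu(t)=\min_{|p|=1}\|Cp\|_t.\tag{12}$$

Thus $\nu\to\infty$ means that there is no nonzero polynomial $p$ of degree below $2n$ for which $\frac p{\Lambda^2}r$ is independent of all entries of $\zeta$.

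**Proposition 2.** *Let Assumptions 1 and 2 hold, and let (10), (11) be used.*

1. *There are $\kappa_1,\kappa_2>0$, depending only on the plant and the controller, such that*
$$\mu(t)\ge\kappa_1\nu(t)-\kappa_2c(t)\quad\text{for all }t.\tag{13}$$
2. *If $C(t)p$ is bounded and $g=\frac p{\Lambda^2}r$, then $G_1r$ and $G_2g$ are independent for all stable filters $G_1,G_2$.*

**Proposition 3.** *In the same setting, let*

$$r(t)=\sum_{k=1}^n\alpha_k(t)\sin\omega_kt,\qquad0<\omega_1<\dots<\omega_n,\tag{14}$$

*where the $\alpha_k$ are absolutely continuous and $\dot\alpha_k\in L_1$.*

1. *$\nu\to\infty$ if and only if $\alpha_k\notin L_2$ for every $k$. Moreover, $\nu(t)\ge\kappa_3\min_k\int_0^t\alpha_k^2d\tau-\kappa_4$ for some $\kappa_3,\kappa_4>0$.*
2. *Condition (5) holds for every bounded $f$ such that the $n$ integrals $\int_0^tf(\tau)e^{j\omega_k\tau}d\tau$ are bounded.*

Inequality (13) holds for every plant that meets Assumption 2, with no genericity or stationarity requirement.

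### B. IV based DREM with pivoting

Fix $\varepsilon>0$ and put $A_1=[M\ \ N]\in\mathbb R^{m\times(q+1)}$. For $k=1,\dots,q$, let $x_k$ be the $k$th column of $A_k$. Define a scalar pivot $\rho_k$ and a row $h_k\in\mathbb R^{1\times(q+1)}$ by

$$A_{k+1}=A_k-x_kh_k,\tag{15a}$$

$$\dot\rho_k=\max\Big\{0,\ \frac{3|x_k|}{\rho_k}-2\Big\}\,|\dot x_k|,\qquad\rho_k(0)=\varepsilon,\tag{15b}$$

$$\dot h_k=\frac{2\dot\rho_k}{\rho_k}\,\frac{x_k^\top A_{k+1}}{|x_k|^2},\qquad h_k(0)=0.\tag{15c}$$

When $|x_k|\le2\rho_k/3$, one has $\dot\rho_k=0$, and (15c) is read as $\dot h_k=0$. Hence the denominators stay away from zero. No measured signal is differentiated, since $\dot A_1$ is given by (4) and $\dot A_{k+1}=\dot A_k-\dot x_kh_k-x_k\dot h_k$.

Stage $k$ eliminates the $k$th unknown from the equations passed to later stages. It adapts only while its pivot grows.

**Proposition 4.** *System (15) has a unique solution on $[0,\infty)$. For every constant $g\in\mathbb R^{q+1}$, every $t$ and every $k$:*

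- *(a) $\rho_k$ is nondecreasing and $|x_k(t)|\le\rho_k(t)$;*
- *(b) $\rho_k(t)|h_k(t)g|\le3\|A_kg\|_t$ and $\|A_{k+1}g\|_t\le4\|A_kg\|_t$;*
- *(c) $|A_k(\tau)g-x_k(\tau)h_k(t)g|\le4\|A_{k+1}g\|_t$ for all $\tau\le t$;*
- *(d) $h_ke_k=1-\varepsilon^2/\rho_k^2$ and $|A_{k+1}e_k|\le\varepsilon$, where $e_k$ is the $k$th unit vector.*

Property (b) limits the amplification of the perturbation. Property (c) says that the current row $h_k(t)$ also fits all past data, which therefore need not be stored.

The extended regressor $\Phi\in\mathbb R^{q\times q}$ and regressand $Y\in\mathbb R^q$ are defined by

$$[\Phi\ \ Y]=\operatorname{col}\{h_1,\dots,h_q\}.\tag{16}$$

They replace (6), while (7) and (8) are unchanged. Besides the integrators $M$ and $N$, the extension has $q(q+2)$ states and no delays. Writing $W=Y-\Phi\theta$ and $\mathcal W=\operatorname{adj}\{\Phi\}W$ gives the scalar regressions $\mathcal Y_i=\Delta\theta_i+\mathcal W_i$.

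### C. Sufficient convergence conditions

Put $K=(16^q-1)/5$.

**Proposition 5.** *At every $t$ with $\mu(t)\ge2K\varepsilon$:*

**S1)** $|\Delta(t)|\ge2^{-q}$;

**S2)** $\left|\dfrac{\mathcal Y(t)}{\Delta(t)}-\theta\right|=\left|\dfrac{\mathcal W(t)}{\Delta(t)}\right|\le2K\dfrac{c(t)}{\mu(t)}$.

**Theorem 1.** *Let Assumption 1 hold, let $\zeta$ be any bounded instrument, and let $\mu(t)\to\infty$. Then, for any $\varepsilon,\gamma>0$ and any $\hat\theta(0)$, there is $t_1$ such that the law (15), (16), (7), (8) satisfies*

$$|\tilde\theta(t)|\le4K\frac{c(t)}{\mu(t)}+e^{-\gamma4^{-q}(t-t_1)/2}\,|\tilde\theta(t_1)|\qquad\text{for all }t\ge t_1.\tag{17}$$

*In particular, the goal (3) is achieved whenever $c(t)=o(\mu(t))$. Under (5), $|\tilde\theta(t)|=O(1/\mu(t))$. If $w\equiv0$, the convergence is exponential.*

*Proof.* Choose $t_1$ with $\mu(t_1)\ge\max\{2K\varepsilon,\ 2\cdot4^qB/\gamma\}$. For $t\ge t_1$, the error obeys

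$$\dot{\tilde\theta}=-\gamma\Delta^2\big(\tilde\theta-\mathcal W/\Delta\big).$$

The function $\mu$ is $B$-Lipschitz, being a minimum of $B$-Lipschitz functions. By S1, $B/\mu\le\gamma\Delta^2/2$. Hence $V=\mu|\tilde\theta|$ is locally Lipschitz, and S2 gives almost everywhere

$$\dot V\le\Big(\frac B\mu-\gamma\Delta^2\Big)V+2K\gamma\Delta^2c\le-\frac{\gamma\Delta^2}2\,(V-4Kc).$$

Fix $t\ge t_1$. On $[t_1,t]$, the function $c$ is at most the constant $c(t)$, so integration gives

$$V(t)-4Kc(t)\le V(t_1)\exp\Big(-\frac\gamma2\int_{t_1}^t\Delta^2d\tau\Big).$$

Dividing by $\mu(t)\ge\mu(t_1)$ and using S1 yields (17). ∎

**Remark 2.** By C1, the new law converges whenever the premises of Theorem 1 or Theorem 2 of [1] hold, with the same instrument. By C2, under the excitation condition of Theorem 1 of [1], assumption (5) can be weakened to $c(t)=o(t)$.

### D. Necessary convergence conditions

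Neither the excitation condition nor the order of the bound in Theorem 1 can be improved.

**Theorem 2.** *Let bounded $\varphi$, $\zeta$ and the filters $L_i$ be given. Consider the regressions $z=\varphi^\top\theta+w$ for all $\theta\in\mathbb R^q$ and all bounded $w$ that satisfy (5).*

1. *If $\mu$ is bounded, no estimator achieves (3) for all these regressions.*
2. *Let $\mu(t)>0$ and $\bar c>0$. For any estimate $\hat\theta(t)$ computed from the data on $[0,t]$, one of these regressions has $c(t)\le\bar c$ and $|\tilde\theta(t)|\ge\bar c/\mu(t)$.*

*Proof.* 1) There is $v\ne0$ for which $Mv$ is bounded. The pairs $(\theta,w)$ and $(\theta+v,\ w-\varphi^\top v)$ generate the same $z$. Their integrals (4) are $E$ and $E-Mv$, so both satisfy (5).

2) Take a unit vector $v$ with $\|Mv\|_t=\mu(t)$, and put $\delta=\bar c/\mu(t)$. Let $\theta^\pm=\pm\delta v$, and let $w^\pm$ equal $\mp\delta\varphi^\top v$ on $[0,t]$ and zero afterwards. Both pairs satisfy (5), have $c(t)=\bar c$, and give $z=0$ on $[0,t]$. Since $|\theta^+-\theta^-|=2\delta$, the error is at least $\delta$ for one of them. ∎

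**Remark 3.** By S2, the algebraic estimate $\mathcal Y/\Delta$ is within a factor $2K$ of this lower bound at every time with $\mu(t)\ge2K\varepsilon$. The factor does not depend on the elapsed time or on the conditioning of the data.

### E. Conditions on the input in open and closed loop

Theorem 2 lets $w$ vary freely. For the plant, necessity has to be shown with perturbations that actually arise from (1).

Fix the controller (10), a bounded signal $r$ and the instrument (11). Let $\Theta$ be the set of parameters that meet Assumption 2, and suppose it is nonempty. An *admissible experiment* consists of $\theta\in\Theta$, a plant initial state and a bounded $f$ such that (5) holds.

**Theorem 3.** *The following statements are equivalent:*

1. *$\nu(t)\to\infty$;*
2. *the law (11), (15), (16), (7), (8) achieves (3) in every admissible experiment;*
3. *some function of the complete record $(r,u,y)$ on $[0,\infty)$ equals $\theta$ in every admissible experiment.*

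*When they hold, $|\tilde\theta(t)|=O(1/\nu(t))$ in each admissible experiment.*

*Proof.* In an admissible experiment, $u$ and $y$ are bounded because $\chi$ is Hurwitz. So 1) implies 2), with the stated rate, by (13) and Theorem 1. Taking the limit of $\hat\theta$ shows that 2) implies 3).

Suppose 1) fails, so that $C(t)p$ is bounded for some $p\ne0$. The set $\Theta$ is open. It therefore contains a $\theta$ for which $Z$ has degree $n-1$ and no roots on the imaginary axis. Run this plant with $f=0$ and zero initial state. Then $w=0$, and the experiment is admissible.

Split a vector $v\in\mathbb R^{2n}$ into two polynomials $v_a,v_b$ of degree below $n$, so that $\varphi^\top v=\frac{v_b}\Lambda u-\frac{v_a}\Lambda y$. By coprimeness, there is $v\ne0$ with $v_bR-v_aZ=p$. Identity (A2) of the Appendix then gives

$$\varphi^\top v=\frac D\chi g,\qquad g=\frac p{\Lambda^2}r .$$

Put $\theta'=\theta+\delta v$, that is, $R'=R+\delta v_a$ and $Z'=Z+\delta v_b$. For small $\delta\neq0$, one has $\theta'\in\Theta$, and $Z'$ has degree $n-1$ and no imaginary roots. Extend $u$ and $y$ by zero to negative times and define

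$$f'=\delta\frac{v_a}{Z'}y-\delta\frac{v_b}{Z'}u .$$

Both fractions are proper and have no imaginary poles. They act here as bounded two-sided convolutions (see the Appendix), so $f'$ is bounded.

Since $Ry=Zu$, it follows that $R'y=Z'[u+f']$ in the sense of distributions. Hence the plant $\theta'$, with disturbance $f'$ and a suitable initial state, produces the same record $(r,u,y)$.

Its regression error is $w'=-\delta\varphi^\top v$, and so $L_iw'=-\delta\frac{s^i}\chi g$. By part 2 of Proposition 2, condition (5) holds. Two admissible experiments with different parameters thus have the same record, and 3) fails. ∎

**Remark 4.** Question Q of [1] is phrased in terms of $\Delta_0$. Theorem 3 does not describe when $\Delta_0\notin L_2$. It answers the underlying question of which inputs make exact identification possible, and Proposition 3 gives explicit pairs of inputs and disturbances. With the instrument (11), condition (5) involves more integrals than in [1]. For multiharmonic $r$ and $f$ without common frequencies, the case verified in [1], all of them are bounded.

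## V. Analytical Examples

Both examples concern a stable coprime plant in open loop. The earlier laws are taken with the instrument of [1], which is $\varphi$ with $y$ replaced by the output of a stable model driven by $u$.

**Example 1 (vanishing input).** Let $u=(1+t)^{-\sigma}\sum_{k=1}^n\sin\omega_kt$ with $\sigma\ge0$, and let the $\omega_k$ and $f$ be as in Proposition 3. That proposition and Theorem 3 give

$$|\tilde\theta(t)|=O(t^{2\sigma-1})\ \text{ for }\sigma<\tfrac12,\qquad|\tilde\theta(t)|=O(1/\ln t)\ \text{ for }\sigma=\tfrac12 .$$

For $\sigma>1/2$, no estimator succeeds in all admissible experiments.

Now apply the law (6)–(8) with $f=0$ and zero initial state. The instrument and the regressor are $O(t^{-\sigma})$. With $\bar\sigma=\min\{\sigma,1/2\}$, this gives $\Phi_0=O(t^{-2\bar\sigma}\ln t)$ and $\Delta_0=O(t^{-4n\bar\sigma}\ln^{2n}t)$. If $\sigma>1/(8n)$, then $\Delta_0\in L_2$ and

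$$\tilde\theta(t)\to\tilde\theta(0)\exp\Big(-\gamma\int_0^\infty\Delta_0^2\,d\tau\Big),$$

which is nonzero unless $\tilde\theta(0)=0$. For a second-order plant, the tolerated decay exponent thus rises from at most $1/16$ to the optimal value $1/2$.

**Example 2 (four parameters from one drifting sinusoid).** Let $n=2$ and $u=\sin\psi(t)$ with $\psi=t+\ln(1+t)$. Let $f$ be a constant plus finitely many sinusoids of frequencies other than $1$.

Here $u=\operatorname{Im}(\alpha e^{jt})$ with $\alpha=(1+t)^j$ and $\ddot\alpha\in L_1$. By Lemma 1 of the Appendix, for any filter $G$ covered by that lemma,

$$Gu=\operatorname{Im}\Big[\Big(G(j)+\frac{jG'(j)}{1+t}\Big)e^{j\psi}\Big]+\text{a bounded }L_1\text{ term}.\tag{18}$$

Condition (5) follows as in Proposition 3, because $\int_0^t\alpha e^{j\omega\tau}d\tau$ and $\int_0^t\dot\alpha e^{j\omega\tau}d\tau$ are bounded for $\omega\ne0$.

Take $p\ne0$ with $\deg p\le3$, and put $G=p/\Lambda^2$ and $g=Gu$.

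- If $p(j)\ne0$, then $\int_0^tg^2d\tau\to\infty$.
- If $p(j)=0$, this root is simple, so $G'(j)\ne0$. Choose a real polynomial $\pi$ of degree at most one with $\pi(j)/\Lambda^2(j)=jG'(j)$. Up to an $L_1$ term, $(\frac\pi{\Lambda^2}u)\,g$ equals $\big(\operatorname{Im}[jG'(j)e^{j\psi}]\big)^2/(1+t)$, whose integral diverges.

In both cases $C(t)p$ is unbounded. By Theorem 3, the proposed law identifies all four parameters.

Neither condition in C1 holds for the earlier laws, even when $f=0$. By (18), $\zeta$ and $\varphi$ each equal a constant rank-two matrix times $[\sin\psi\ \ \cos\psi]^\top$, up to $O(1/t)$ and bounded $L_1$ terms. In suitable orthonormal bases, $M$ therefore has the $2\times2$ blocks

$$M(t)=\begin{bmatrix}tM_*+O(\ln t)&O(\ln t)\\O(\ln t)&O(1)\end{bmatrix},\qquad\det M_*\ne0.$$

Two singular values grow linearly while $\det M=O(t^2)$, so $\sigma_{\min}(M)$ is bounded. Also $\mu=O(\ln t)$, so $\Delta_0\in L_2$ by (9).

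## VI. Conclusion and Further Research

A pivoting extension scheme has been proposed for IV based DREM. For bounded signals and under the independence assumption, it converges under a necessary and sufficient excitation condition, at the minimax rate up to a dimension-dependent factor. With the instrument (11), this condition becomes a property of the external input for coprime plants in a stable open or closed loop.

The scope of further research is: *i*) to reduce the factor $K$, which is exponential in $q$ and is not claimed to be sharp; *ii*) to add forgetting, since the parameters are assumed constant and the integrators (4) grow without bound; *iii*) to study the numerical behavior of (15), which has not been simulated here.

## Appendix

Let $\mathcal A$ be the algebra of real proper rational functions without poles on the imaginary axis. Each $G\in\mathcal A$ acts boundedly on $L_\infty(\mathbb R)$ and on $L_2(\mathbb R)$ by convolution. Its kernel is a multiple of the Dirac measure plus a function that decays exponentially in both directions. Products in $\mathcal A$ correspond to compositions. Signals are extended by zero to negative times, so stable filters act as before. Write $G^*(s)=G(-s)$.

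**Lemma 1.** *Let $G\in\mathcal A$.*

1. *For bounded $a$ and $b$, $\int_0^ta\,(Gb)\,d\tau=\int_0^t(G^*a)\,b\,d\tau+O(1)$.*
2. *If $\dot\alpha\in L_1$, then $G[\alpha e^{j\omega t}]-G(j\omega)\alpha e^{j\omega t}$ is bounded and integrable on $(0,\infty)$. If $\alpha,\dot\alpha$ are bounded and $\ddot\alpha\in L_1$, the same holds for $G[\alpha e^{j\omega t}]-\big(G(j\omega)\alpha+G'(j\omega)\dot\alpha\big)e^{j\omega t}$.*

*Proof.* 1) The integrals $\int_0^ta(\tau)b(\tau-\eta)d\tau$ and $\int_0^ta(\tau+\eta)b(\tau)d\tau$ differ by at most $2|\eta|\sup|a|\sup|b|$. Integrate in $\eta$ against the kernel of $G$.

2) For $k=1,2$, subtract from $G$ its Taylor polynomial of degree $k-1$ at $j\omega$. The result is $\tilde G(s)(s-j\omega)^k$, where $\tilde G$ is strictly proper and has no imaginary poles. The signal $(s-j\omega)^k[\alpha e^{j\omega t}]$ equals $\alpha^{(k)}e^{j\omega t}$ plus a distribution supported at zero. The filter $\tilde G$ maps the first term into $L_1$, and the second to a signal that decays exponentially on $(0,\infty)$. Finally, each expression in the statement is a difference of bounded signals. ∎

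**Proof of Proposition 1.** The first inequality is immediate. By (6), $F(t)\Phi_0(t)=\int_0^tk(\tau)M(\tau)d\tau$, where $k(\tau)=\dot F(\tau)-\dot F(\tau+T)$ for $\tau\le t-T$ and $k(\tau)=\dot F(\tau)$ otherwise. Since $\dot F$ is nonnegative and nondecreasing,

$$\int_0^t|k|\,d\tau\le2\int_{t-T}^t\dot F\,d\tau\le2T\dot F(t)\le\frac{2\beta TF(t)}t .$$

Thus $|\Phi_0(t)v|\le2\beta T\|Mv\|_t/t$ for all $v$, and $\sigma_{\min}(\Phi_0(t))\le2\beta T\mu(t)/t$. The other singular values are at most $TB$ by (6). ∎

**Proof of Proposition 2.** 1) For $v=(v_a,v_b)$, put $p_v=v_bR-v_aZ$. If $p_v=0$, coprimeness implies that $R$ divides $v_a$, and hence $v=0$. So $v\mapsto p_v$ is a linear bijection onto the polynomials of degree below $2n$, and $|p_v|\ge\kappa|v|$ for some $\kappa>0$.

Direct expansion gives

$$\chi v_b-(v_aQ-v_bP)Z=Qp_v,\qquad-\chi v_a+(v_aQ-v_bP)R=-Pp_v.\tag{A1}$$

Express $\varphi^\top v$, $w$ and $r$ through $u$ and $y$ by (2) and (10). Comparing the coefficients of $u$ and $y$ with the help of (A1) shows that

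$$\frac\chi D\,[\varphi^\top v]+\frac{v_aQ-v_bP}D\,w=\frac{p_v}{\Lambda^2}\,r.\tag{A2}$$

Both filters on the left are linear combinations of the $L_i$. Multiplying by $\zeta$ and integrating gives

$$C(t)p_v=\sum_i\chi_iM_i(t)v+\sum_i(v_aQ-v_bP)_iE_i(t),$$

where $M_i,E_i$ are the blocks in (4), and the subscript $i$ on a polynomial denotes its coefficient of $s^i$. Hence there is a constant $\kappa'$ such that, for $|v|=1$,

$$\kappa\nu(t)\le\|Cp_v\|_t\le|\chi|\,\|Mv\|_t+\kappa'c(t).$$

Minimizing over $v$ yields (13).

2) Assume $p\ne0$. By hypothesis, $g$ is independent of $\frac\pi{\Lambda^2}r$ for every polynomial $\pi$ of degree at most $2n$. The choice $\pi=p$ gives $g\in L_2$. By Lemma 1, it suffices to bound $\int_0^t(Gr)g\,d\tau$ for $G=G_2^*G_1\in\mathcal A$.

Write $G\Lambda^2=\pi_1+G_0$, where $\pi_1$ is a polynomial of degree at most $2n$ and $G_0\in\mathcal A$ is strictly proper. Let $\pi_0$ be the Hermite interpolation polynomial of $G_0$ at the imaginary roots of $p$, counted with multiplicity, and let $\pi_0=0$ if there are none. It is real and has degree below $\deg p$. Therefore $G_3=(G_0-\pi_0)/p$ belongs to $\mathcal A$, and

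$$Gr=\frac{\pi_0+\pi_1}{\Lambda^2}r+G_3g .$$

The first term is independent of $g$. So is the second, because $g$ and $G_3g$ are both in $L_2$. ∎

**Proof of Proposition 3.** 1) Each product $\alpha_i\alpha_k$ is bounded and has an integrable derivative. Integration by parts shows that $\int_0^t\alpha_i\alpha_ke^{j\omega\tau}d\tau$ is bounded for $\omega\ne0$. Together with Lemma 1, this gives, for stable filters $G_1,G_2$,

$$\int_0^t(G_1r)(G_2r)\,d\tau=\frac12\sum_{k=1}^n\operatorname{Re}\big\{\overline{G_1(j\omega_k)}G_2(j\omega_k)\big\}\int_0^t\alpha_k^2\,d\tau+O(1).\tag{A3}$$

Let $|p|=1$. Then $|C(t)p|\ge\int_0^t(\frac p{\Lambda^2}r)^2d\tau$. Since $\deg p<2n$, the polynomial $p$ cannot vanish at all $2n$ points $\pm j\omega_k$. By compactness, $\sum_k|p(j\omega_k)/\Lambda^2(j\omega_k)|^2$ has a positive lower bound.

Apply (A3) with $G_1=G_2=p/\Lambda^2$. Its remainder is uniform over $|p|=1$ by bilinearity. This gives the stated bound on $\nu$, and hence sufficiency.

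Conversely, if $\alpha_k\in L_2$, take $p=\prod_{i\ne k}(s^2+\omega_i^2)$. Then $C(t)p$ is bounded by (A3).

2) By part 1 of Lemma 1, each entry of $E$ equals $\int_0^t(Gr)f\,d\tau+O(1)$ for some $G\in\mathcal A$. By part 2, this is a linear combination of the integrals $\int_0^t\alpha_kfe^{\pm j\omega_k\tau}d\tau$, up to a bounded term. These integrals are bounded by integration by parts, since $fe^{\pm j\omega_k\tau}$ has a bounded primitive and $\dot\alpha_k\in L_1$. ∎

**Proof of Proposition 4.** Suppose that $A_k$ is locally Lipschitz in time and $A_k(0)=0$, as is true for $k=1$. On bounded time intervals, the right side of (15b) is nonnegative and uniformly Lipschitz in $\rho_k\ge\varepsilon$. Once $\rho_k$ is known, (15c) is linear in $h_k$ with locally bounded coefficients. So both equations have unique global solutions, and $A_{k+1}$ inherits the two properties. Existence follows by induction.

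Now drop the index $k$ from $x_k$ and $\rho_k$, and put $a=A_kg$, $h=h_kg$ and $b=A_{k+1}g=a-xh$. Then

$$\dot h=\frac{2\dot\rho}\rho\frac{x^\top b}{|x|^2},\qquad\frac d{dt}(\rho^2h)=2\rho\dot\rho\,\frac{x^\top a}{|x|^2},\tag{A4}$$

and $|x|>2\rho/3$ wherever $\dot\rho\ne0$.

(a) Clearly $\dot\rho\ge0$. Wherever $|x|>\rho$, equation (15b) gives $\dot\rho\ge|\dot x|$, so $|x|-\rho$ cannot increase there. Since $|x(0)|<\rho(0)$, this difference never becomes positive.

(b) The second equation in (A4) gives $\left|\frac d{dt}(\rho^2h)\right|\le3\dot\rho|a|$. Hence $\rho^2(t)|h(t)|\le3\rho(t)\|a\|_t$. By (a), $|b(t)|\le|a(t)|+\rho(t)|h(t)|\le4\|a\|_t$.

(c) The first equation in (A4) gives $|\dot h|\le3|b|\dot\rho/\rho^2$. Hence $|h(t)-h(\tau)|\le3\|b\|_t/\rho(\tau)$. By (a),

$$|a(\tau)-x(\tau)h(t)|\le|b(\tau)|+\rho(\tau)|h(t)-h(\tau)|\le4\|b\|_t .$$

(d) For $g=e_k$ one has $a=x$, and (A4) gives $\rho^2h=\rho^2-\varepsilon^2$. Then $|b|=|x|\varepsilon^2/\rho^2\le\varepsilon$. ∎

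**Proof of Proposition 5.** Fix $t$. Below, $\Phi$, $W$, $h_k$ and $\rho_k$ are evaluated at $t$. Let $U$ be the upper triangular matrix that has unit diagonal and agrees with $\Phi$ above the diagonal.

*Step 1.* It is first shown that, for $\xi\in\mathbb R^q$ and $\delta\ge0$,

$$\rho_k|\xi_k|\le3\cdot4^{k-1}\delta\ \text{ for all }k\quad\Longrightarrow\quad\mu(t)\,|U^{-1}\xi|\le K\delta.\tag{A5}$$

Put $v=U^{-1}\xi$, $g_k=\sum_{i=k}^qv_ie_i\in\mathbb R^{q+1}$ and $g_{q+1}=0$. Then $\xi_k=v_k+h_kg_{k+1}$. Thus, for $\tau\le t$,

$$A_k(\tau)g_k=x_k(\tau)\xi_k+\big[A_k(\tau)g_{k+1}-x_k(\tau)h_kg_{k+1}\big].$$

Parts (a) and (c) of Proposition 4 give

$$\|A_kg_k\|_t\le\rho_k|\xi_k|+4\|A_{k+1}g_{k+1}\|_t .$$

Since $A_1g_1=Mv$, iteration yields

$$\mu(t)|v|\le\|Mv\|_t\le\sum_{k=1}^q4^{k-1}\rho_k|\xi_k|\le3\delta\sum_{k=1}^q16^{k-1}=K\delta .$$

*Step 2.* Take $g=[-\theta^\top\ \ 1]^\top$. Then $A_1g=E$ and $W_k=h_kg$. Part (b) gives $\rho_k|W_k|\le3\cdot4^{k-1}c(t)$. By (A5),

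$$|U^{-1}W|\le Kc(t)/\mu(t).$$

*Step 3.* The matrix $\Phi-U$ is lower triangular. By (d), $\rho_k|(\Phi-U)_{kk}|\le\varepsilon$. For $i<k$, parts (b) and (d) give

$$\rho_k|(\Phi-U)_{ki}|\le3\|A_ke_i\|_t\le3\cdot4^{k-i-1}\varepsilon .$$

Summing over $i\le k$ gives $\rho_k|((\Phi-U)v)_k|\le4^{k-1}\varepsilon$ for $|v|=1$. By (A5), the matrix $S=U^{-1}\Phi$ satisfies

$$\|S-I\|\le K\varepsilon/\mu(t)\le1/2 .$$

All singular values of $S$ are therefore at least $1/2$. Since $\det U=1$, it follows that $|\Delta|=|\det S|\ge2^{-q}$, which is S1. Finally, $\mathcal W/\Delta=\Phi^{-1}W=S^{-1}U^{-1}W$, so Step 2 gives S2. ∎
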